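# Variable Screening for Heavy Tailed Time Series with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for variable screening in time series usually assume short memory, and with finitely many moments they usually allow only polynomially many covariates. This paper removes both restrictions when the response is a linear process. We studentize the generalized least squares screening statistic of Yousuf [22] by the sample cross covariances at neighbouring lags. For this statistic we prove a large deviation inequality which holds for every square summable filter, for innovations with only a finite variance, and for every covariate independent of the response. When $p$ covariates are reduced to $d$, the weakest signal that can be screened is governed by $\{1-D(n^{-1}\log(p/d))\}^{1/2}$, where $D$ is Shannon's distortion-rate function of the innovations. No procedure can guarantee more, even for iid observations. Our procedure knows neither the filter nor the innovation law. It attains this limit with the exact constant for sub-Gaussian and Weibull tails, and within a factor of two in general. For tails of index $q>2$ and signals of size $n^{-\kappa}$ with $0<\kappa<1/2-1/q$, the optimal range is $\log(p/d)\asymp n^{1-2\kappa q/(q-2)}\log n$.

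## 1 Introduction

Macroeconomic panels, asset returns and brain recordings supply many more series than time points. These series tend to be both persistent and heavy tailed, and each feature produces large sample correlations between unrelated variables. For persistence this has been known since Yule [24]. Searching through many candidates makes the problem worse [8].

We consider the model
$$Y_t=\sum_{j=1}^{p_n}X_{tj}\beta_j+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$
where $\epsilon_t$ is uncorrelated with the covariates at time $t$. Let $\mathcal M_*=\{j:\beta_j\ne0\}$ and $s_n=|\mathcal M_*|$. A screening procedure keeps $d_n$ covariates. It has the sure screening property if these include $\mathcal M_*$ with probability tending to one.

Fan and Lv [7] introduced Sure Independence Screening (SIS), which ranks the marginal correlations. For iid Gaussian data and signals of size $n^{-\kappa}$, it allows $\log p_n$ to be nearly of order $n^{1-2\kappa}$. Yousuf [22] studied SIS under the functional dependence measures of Wu [21]. He also proposed generalized least squares screening (GLSS), which whitens each marginal regression. His range for $\log p_n$ is $n^{(1-2\kappa)/3}$ under sub-Gaussian tails, and $p_n$ is polynomial in $n$ under finite moments. The dependence measures must be summable, and he left long range dependence and non-stationarity as open problems.

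Later work has relaxed these assumptions in several directions. Yousuf and Feng [23] gave model free procedures for short memory series. Liu and Zhang [12] reached exponential dimension in robust regression with heavy tails, also under short memory. Nobari and Gibberd [13] analyzed a GLS Lasso with sub-Gaussian autoregressive errors. Shu and Nan [19] allowed long memory in covariance estimation, at rates which depend on its strength. Huang, Ing and Tsay [10] allowed unit roots with polynomially many predictors. We know of no screening result which allows long memory, finitely many moments and exponential dimension together.

In this work we determine how large $p_n$ can be when the response is a linear process. Our first result bounds the tail of a studentized cross covariance between the response and an unrelated covariate. The constants do not depend on the filter of the response, and nothing is assumed about the covariate. We then rank the covariates by this statistic, maximized over a set of short filters. Sure screening holds once the signal exceeds a multiple of
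$$r\Big(\frac{\log(p_n/d_n)}{n}\Big),\qquad r(R)=\sqrt{1-D(R)},$$
and a lower bound shows that this level is needed even without serial dependence. The distortion-rate function $D$ appears because the irrelevant covariates act as a codebook: a large spurious correlation is a lossy compression of the innovations. The tails of the innovations therefore decide the attainable dimension, while the memory enters only through the strength of the signal.

The studentization is a sample version of Bartlett's formula [2], close to the variance estimator of Robinson [15]. Harris [9] ranks a statistic among its time shifts. His test is valid for any stationary series, but its level cannot fall below order $1/n$. Pötscher and Preinerstorfer [14] control the size of regression tests over all stationary Gaussian errors, using numerically computed critical values. Self-normalized deviation bounds are known for independent data [18] and under geometrically decaying dependence [5]. Our inequality needs neither Gaussianity nor a decay rate. Our setting does not contain that of [22], which also covers nonlinear responses with short memory.

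Section 2 introduces the processes and the distortion-rate function. Section 3 gives the deviation inequality, and Section 4 the procedure and its sure screening properties. Section 5 gives the lower bound and the optimal range of $p_n$. Section 6 is a discussion, and the proofs are in the appendix.

## 2 Preliminaries

Fix a finite set $\mathcal V$ of laws with mean zero and variance one.

**Condition A.** The response has the form
$$Y_t=\sum_{k\ge1}\sum_{i\in\mathbb Z}c_{t-i,k}\,e_{ik},\qquad \sum_{i,k}c_{ik}^2<\infty. \tag{2}$$
The $e_{ik}$ are independent. The law of $e_{ik}$ belongs to $\mathcal V$ and does not depend on $i$.

The coefficients may change with $n$ in any way. Condition A therefore covers vector ARMA models with roots arbitrarily near the unit circle, fractional and seasonal long memory, and non-invertible filters. Integrated series, means and trends are handled by differencing the data first.

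We write $\alpha=(i,k)$, and $\langle a,e\rangle=\sum_\alpha a_\alpha e_\alpha$ for a square summable array $a$. The time shift $(Sa)_{ik}=a_{i-1,k}$ is unitary. For a finite rank operator $G=\sum_l\mu_l\,u_l\otimes u_l$ we put $Ge=\sum_l\mu_l\langle u_l,e\rangle u_l$ and $\langle e,Ge\rangle=\sum_l\mu_l\langle u_l,e\rangle^2$. Frequency integrals are taken against $d\omega/2\pi$ on $[-\pi,\pi]$, and standard white noise has spectral density one. A variable $\xi$ is $\sigma^2$-sub-Gaussian if $E\exp(t\xi)\le\exp(\sigma^2t^2/2)$ for all real $t$. The constants $c,C$ may change from line to line.

Let $e$ have law $\nu\in\mathcal V$, and let $I(\cdot\,;\cdot)$ denote mutual information. Define
$$D_\nu(R)=\inf\{E(e-\zeta)^2:\ I(e;\zeta)\le R\},\qquad r_\nu=\sqrt{1-D_\nu},\qquad r=\max_{\nu\in\mathcal V}r_\nu .$$
Thus $r_\nu(R)$ is the largest correlation with $e$ that $R$ nats of information can produce. The function $D_\nu$ is convex and nonincreasing, with $D_\nu(0)=1$ [3]. Hence $r_\nu(R)^2/R$ is nonincreasing.

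**Lemma 1.** *Let $e$ have law $\nu$, and let $\sigma_\nu^2\in[1,\infty]$ be its smallest sub-Gaussian constant.*

*(i) For every $R>0$ we can write $e=\xi+\zeta$ on an enlarged probability space, where $E(e\mid\zeta)=\zeta$, $I(e;\zeta)\le R$, $E\zeta^2=r_\nu(R)^2$, and $\xi$ is $\sigma^2$-sub-Gaussian with $2\sigma^2=r_\nu(R)^2/R$.*

*(ii) As $R\to0$, we have $r_\nu(R)\to0$ and $r_\nu(R)^2/R\to2\sigma_\nu^2$.*

*(iii) If $-\log P(|e|>x)\sim(x/b_0)^\chi$ with $0<\chi<2$, then $r_\nu(R)^2\sim b_0^2R\{\log(1/R)\}^{2/\chi-1}$ as $R\to0$.*

*(iv) If $P(|e|>x)\asymp x^{-q}$ with $q>2$, then $r_\nu(R)^2\asymp\{R/\log(1/R)\}^{1-2/q}$ as $R\to0$. The upper bound needs only $P(|e|>x)=O(x^{-q})$.*

Part (i) says that the residual of an optimal lossy code is sub-Gaussian, whatever the tails of the source. Its proof uses the duality of Bobkov and Götze [4]. Low rate estimates of the type in (iii) and (iv) are familiar in source coding; see [20].

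## 3 Studentization with Dependent Observations

Fix an integer $N$, and let $w_h=(N-|h|)_+/N^2$. These weights sum to one. For a sequence $Z=(Z_h)$ define
$$T(Z)=\frac{|Z_0|}{\big(\sum_{|h|<N}w_hZ_h^2\big)^{1/2}},\qquad 0/0=0. \tag{3}$$
We will take $Z_h=\sum_tx_tY_{t+h}$, where $x$ is a covariate independent of the response. Given $x$, this sequence has the form $Z_h=\langle S^ha,e\rangle$. A bound which is uniform in $a$ is therefore uniform over both the covariate and the memory of the response.

**Theorem 1.** *Let the innovations be as in Condition A, and let $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and $\mathcal V$, such that the following hold for every $N$, every $1\le x\le cN$, and every square summable $a$, with $Z_h=\langle S^ha,e\rangle$.*

*(i) If every law in $\mathcal V$ is $\sigma^2$-sub-Gaussian, then*
$$P\big(T(Z)>(1+\delta)\sigma\sqrt{2x}\big)\le C\exp(-x).$$

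*(ii) Suppose $e_\alpha=\xi_\alpha+\zeta_\alpha$, where the pairs $(\xi_\alpha,\zeta_\alpha)$ are independent and each $\xi_\alpha$ is $\sigma^2$-sub-Gaussian. Let $\Pi$ be a finite rank orthogonal projection whose range contains $S^ha$ for all $|h|<N$. Then*
$$P\Big(T(Z)>C\sqrt x+(1+\delta)\big(\sigma\sqrt{2x}+\|\Pi\zeta\|\big)\Big)\le C\exp(-x).$$

The denominator of (3) need not estimate the standard deviation of $Z_0$ consistently. Under strong dependence it does not, but then much of the numerator is bounded deterministically by the denominator. The proof makes this compensation precise.

In part (ii), the heavy tails enter only through $\|\Pi\zeta\|$. In screening, $\Pi$ is the projection onto the coefficient arrays of $Y_1,\dots,Y_n$. This term is then the same for all covariates and does not enter the union bound, which is why two moments can support an exponential number of covariates.

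## 4 Studentized Generalized Least Squares Screening

Let $B$ be the backshift operator. For an integer $L\ge1$, let $\Phi$ be the set of nonzero polynomials of degree at most $L$ with integer coefficients in $[-L,L]$. Put $W=\{N+L,\dots,n-N+1\}$ and $m=|W|$. For $\phi,\psi\in\Phi$ and $|h|<N$ define
$$\hat\gamma_h^{\,j,\phi,\psi}=\frac1m\sum_{t\in W}\{\phi(B)X_{tj}\}\{\psi(B)Y_{t+h}\},\qquad \hat T_j=\max_{\phi,\psi\in\Phi}T\big(\hat\gamma^{\,j,\phi,\psi}\big).$$
These use only the observations at times $1,\dots,n$. The selected model $\hat{\mathcal M}$ consists of the $d_n$ indices with the largest $\hat T_j$.

When $\phi=\psi$ whitens the marginal errors, $\hat\gamma_0$ is the numerator of the GLSS estimate, up to scale and end effects. We search over the filters instead of estimating one. Since the procedure only ranks the covariates, it needs no knowledge of $\mathcal V$.

Let $\ell_n=\log(p_n/d_n)$, and let $\rho_n>0$ be the signal level. We need the following conditions.

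**Condition B.** Let $I_j$ be the mutual information between $(X_{tj})_{t=1}^n$ and $(Y_t)_{t=1}^n$. Then $\sum_{j\le p_n}\min(1,I_j/\ell_n)=o(d_n)$.

**Condition C.** There is a constant $K$ such that the following hold uniformly in $j\in\mathcal M_*$.

(a) The series $X_{tj}$ has the form (2), with its own coefficients and with innovations $\eta_{ik}$ of mean zero and variance one. The pairs $(e_{ik},\eta_{ik})$ are independent, and their laws do not depend on $i$. Uniformly in $k$, we have $E\eta_{ik}^4=o(n)$ and $E\eta_{ik}^2e_{ik}^2=o(n\rho_n^2)$.

(b) For some $\phi,\psi\in\Phi$, there are constant multiples $\tilde X_t$ of $\phi(B)X_{tj}$ and $\tilde Y_t$ of $\psi(B)Y_t$ whose spectral densities are bounded by $K$. With $\gamma_h=E\tilde X_t\tilde Y_{t+h}$, they satisfy $|\gamma_0|\ge\rho_n$, $\sum_h\gamma_h^2\le K^2\gamma_0^2$, and
$$v:=\sum_{|h|<m}\Big(1-\frac{|h|}m\Big)\operatorname{cov}(\tilde X_0,\tilde X_h)\operatorname{cov}(\tilde Y_0,\tilde Y_h)\le1 .$$

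**Condition D.** We have $d_n\to\infty$, $\ell_n\to\infty$, $L\log(2L)=o(\ell_n)$, $N+L=o(n)$ and $n\rho_n^2=o(N)$. For every $t>0$ and every law in $\mathcal V$,
$$E\big[e^2\,\mathbf 1\{|e|>t\sqrt n\rho_n\}\big]=o(\rho_n^2). \tag{4}$$

Condition B is a sparsity assumption. It holds if all but $o(d_n)$ covariates are independent of the response, and it also permits many weak dependencies. It is the only restriction on the inactive covariates. They may be non-stationary, discrete, without moments, and arbitrarily dependent on each other.

Condition C is the marginal signal assumption. For iid data, part (b) holds as soon as the marginal correlation is at least $\rho_n$ in absolute value. The spectral bound applies after filtering, and the filter need not be known.

Condition D implies $\rho_n\to0$ and $n\rho_n^2\to\infty$. For $\rho_n=n^{-\kappa}$ we can take $N=\lfloor n/\log n\rfloor$ and let $L$ grow slowly. The Lindeberg condition (4) then holds if $P(|e|>x)=O(x^{-q})$ and $\kappa<1/2-1/q$. The number of filter pairs is $p_n^{o(1)}$.

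Let $C_*=1$ if $r(R)^2/R$ is slowly varying as $R\to0$, and let $C_*=2$ otherwise. By Lemma 1, $C_*=1$ for sub-Gaussian and Weibull tails.

**Theorem 2.** *Suppose Conditions A and D hold, and that $\rho_n\ge(C_*+\varepsilon)\,r(\ell_n/n)$ for some $\varepsilon>0$.*

*(i) Under Condition B, there is $\delta>0$ such that*
$$\#\{j\le p_n:\ \hat T_j\ge(1-\delta)\sqrt n\rho_n\}=o_P(d_n).$$

*(ii) Under Condition C, for every $\delta>0$,*
$$\max_{j\in\mathcal M_*}P\big(\hat T_j<(1-\delta)\sqrt n\rho_n\big)\to0 .$$
*If the $e_{ik}$ and $\eta_{ik}$ have uniformly bounded fourth moments, the left side is $O\{(n\rho_n^2)^{-1}+n^{-1/2}\}$.*

*(iii) Under Conditions B and C, $P(\mathcal M_*\subset\hat{\mathcal M})\to1$ if $s_n=O(1)$. With bounded fourth moments, $s_n=o\{\min(n\rho_n^2,\sqrt n)\}$ suffices.*

Part (i) places no restriction on the memory of any series. The next corollary identifies the signal level in a standard regression design.

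**Corollary 1.** *Suppose $\mathcal M_*$ is fixed, $\max_j|\beta_j|\to0$, Condition D holds and $L\to\infty$. Let the errors and the active covariates be independent linear processes, with iid innovations whose laws lie in $\mathcal V$. Assume the covariate innovations have four moments. Let the spectral densities, $g$ for the errors and $f_j$ for the covariates, be fixed and positive almost everywhere, with $J_j=\int f_j/g<\infty$. Suppose $|P_0|^2g$ and the $|P_0|^2f_j$ are bounded for some nonzero integer polynomial $P_0$, evaluated on the unit circle. Then Conditions A and C hold for large $n$ whenever*
$$\rho_n\le(1-\delta)\min_{j\in\mathcal M_*}|\beta_j|J_j^{1/2}\quad\text{for some }\delta>0 .$$

The quantity $\beta_j^2J_j$ is the signal to noise ratio of infeasible GLS. The procedure attains it with no smoothness assumption on the spectra. Taking $P_0(B)=1-B$ covers fractional long memory, and $1-B^{12}$ covers its monthly seasonal version. Differencing both series leaves $J_j$ unchanged, so overdifferencing to guard against unit roots costs nothing to first order.

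Without filtering, the corresponding ratio is $\beta_j^2(\int f_j)^2/\int f_jg$, which is no larger by the Cauchy–Schwarz inequality. It is zero for fractional series whose memory parameters add up to at least $1/2$.

## 5 The Optimal Range of the Dimension

The following lower bound applies to all procedures, whether or not they are marginal.

**Theorem 3.** *Suppose Condition D holds and $\rho_n\le(1-\varepsilon)\,r(\ell_n/n)$ for some $\varepsilon\in(0,1)$. There are models $P_1,\dots,P_{p_n}$ of the form (1), with iid observations and with $\mathcal M_*=\{j\}$ under $P_j$, which satisfy Conditions A, B and C. Every procedure $\tilde{\mathcal M}$ which keeps at most $d_n$ covariates has*
$$\limsup_{n\to\infty}\ \min_jP_j(j\in\tilde{\mathcal M})\le1-\varepsilon .$$

Thus, at a given signal level, the best range available for iid data is essentially attained under long memory as well.

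**Corollary 2.** *Let $\mathcal V=\{\nu\}$, $s_n=O(1)$ and $\rho_n=n^{-\kappa}$ with $0<\kappa<1/2$, and assume Conditions A–D. Define $\ell_n^*$ by the following table.*

| Innovations | $\ell_n^*$ |
|---|---|
| sub-Gaussian | $n^{1-2\kappa}/(2\sigma_\nu^2)$ |
| Weibull tails, as in Lemma 1(iii) | $n^{1-2\kappa}\,b_0^{-2}\,(2\kappa\log n)^{1-2/\chi}$ |
| tail index $q$, as in Lemma 1(iv), with $\kappa<1/2-1/q$ | $n^{1-2\kappa q/(q-2)}\log n$ |

*In the first two rows, $\hat{\mathcal M}$ has the sure screening property if $\ell_n\le(1-\varepsilon)\ell_n^*$, and no procedure has it for all such models if $\ell_n\ge(1+\varepsilon)\ell_n^*$. In the last row the same holds with $c\ell_n^*$ and $C\ell_n^*$.*

For sub-Gaussian and sub-exponential tails, the ranges of $\log p_n$ in [22] are $n^{(1-2\kappa)/3}$ and $n^{(1-2\kappa)/5}$. Here they are $n^{1-2\kappa}$ and $n^{1-2\kappa}/\log n$. For $t_5$ innovations and $\kappa=1/5$, a polynomial range for $p_n$ becomes $\log p_n\asymp n^{1/3}\log n$.

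## 6 Discussion

For a linear response, one studentized statistic controls spurious correlation under any amount of memory, and the dimension it can handle is set by the distortion-rate function of the innovations. Some structure such as (2) is needed. Any two data vectors occur with probability at least $n^{-2}$ under a pair of independent stationary processes, obtained by repeating each vector periodically with a random phase. Stationarity alone therefore cannot give exponentially small false positive rates.

Several questions remain. For polynomial tails our bounds on the signal differ by a factor of two, and we have not treated $\kappa\ge1/2-1/q$. Theorem 3 is a worst case statement over signals measured by correlation, and its covariate may have growing kurtosis. Under stronger assumptions on the signal and the dependence, robust methods such as rank screening [11] can do better. Finally, our screening results are asymptotic, and we have not studied the choice of $N$ and $\Phi$ in small samples.

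## 7 Appendix

### 7.1 Two Auxiliary Lemmas

For a positive semidefinite finite rank operator $A$, let $H(A)=I-(I+A)^{-1}$. Given a square summable $a$, put
$$a_h=S^ha,\qquad M=\sum_hw_h\,a_h\otimes a_h,\qquad H=H(M).$$
Avron et al. [1] bounded ridge leverage scores of stationary signals uniformly over the spectrum. Part (i) below is a bound of that kind, in which the triangular weights give the constant one.

**Lemma 2.** *(i) $\langle a,(I+M)^{-1}a\rangle\le\operatorname{tr}H$. (ii) $H_{\alpha\alpha}\le2\operatorname{tr}H/N$ for every $\alpha$.*

*Proof.* (i) For $l=0,\dots,N-1$, let $M^{(l)}=N^{-1}\sum_{h=-l}^{N-1-l}a_h\otimes a_h$. The average of these operators is $M$, and $S^lM^{(l)}S^{-l}=M^{(0)}$. Hence
$$\frac1N\sum_l\langle a,(I+M^{(l)})^{-1}a\rangle=\frac1N\sum_l\langle a_l,(I+M^{(0)})^{-1}a_l\rangle=\operatorname{tr}H(M^{(0)})=\frac1N\sum_l\operatorname{tr}H(M^{(l)}).$$
Inversion is operator convex, so $(I+M)^{-1}\preceq N^{-1}\sum_l(I+M^{(l)})^{-1}$. The left side of the display is therefore at least $\langle a,(I+M)^{-1}a\rangle$, and the right side is at most $\operatorname{tr}H$.

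(ii) Let $M_l=S^lMS^{-l}$ and $M'=M_{-N}+2M+M_N$. For $|l|\le N$,
$$w_{h-l}\le(2N-|h|)_+/N^2=w_{h+N}+2w_h+w_{h-N}.$$
So $M_l\preceq M'$, and hence $H(M_l)\preceq H(M')$. It follows that $H_{\alpha\alpha}$ is at most each of the $2N+1$ diagonal entries of $H(M')$ at the time shifts of $\alpha$ by $|l|\le N$. Thus $(2N+1)H_{\alpha\alpha}\le\operatorname{tr}H(M')$. Also $\operatorname{tr}M_l(I+M')^{-1}\le\operatorname{tr}M_l(I+M_l)^{-1}=\operatorname{tr}H$, so $\operatorname{tr}H(M')\le4\operatorname{tr}H$. ∎

The next lemma shows that a quadratic form with a small diagonal has a nearly Gaussian lower tail.

**Lemma 3.** *Let $\theta\in(0,1)$ and $t_0>0$. Let the $e_\alpha$ be independent under a measure $\tilde P\ll P$, with characteristic functions $\varphi_\alpha$. Suppose that, for all $\alpha$ outside a finite set $\mathcal E$,*
$$|\varphi_\alpha(t)|\le\exp\{-(1-\theta)t^2/2\}\quad\text{for }|t|\le t_0. \tag{5}$$
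*Let $0\preceq G\preceq2I$ have finite rank, with all $G_{\alpha\alpha}\le\omega$. Then for every square summable $y$, and an absolute constant $C$,*
$$\tilde E\exp\{-\tfrac12\langle e-y,G(e-y)\rangle\}\le C\exp\Big\{-\frac{1-\theta}2\log\det(I+G)+C\omega\Big(|\mathcal E|+\frac{\operatorname{tr}G}{t_0^2}\Big)\Big\}.$$

*Proof.* Let $g\sim N(0,G)$ and $\theta'=1-\theta$. The left side equals $E_g\tilde E\exp(\mathrm i\langle g,e-y\rangle)$, so it is at most $E_g\prod_\alpha|\varphi_\alpha(g_\alpha)|$. Define the 1-Lipschitz function $F\ge0$ by
$$F(g)^2=\sum_{\alpha\in\mathcal E}g_\alpha^2+\sum_{\alpha\notin\mathcal E}(|g_\alpha|-t_0/10)_+^2 .$$
The coordinates to which (5) does not apply have squared norm at most $(10/9)^2F(g)^2$. Therefore
$$E_g\prod_\alpha|\varphi_\alpha(g_\alpha)|\le E_g\exp\Big\{-\frac{\theta'}2\|g\|^2+\frac{50}{81}\theta'F^2\Big\}=\det(I+\theta'G)^{-1/2}\,E'\exp\Big\{\frac{50}{81}\theta'F^2\Big\}.$$
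Under $E'$, the vector $g$ is centered Gaussian with covariance $G'=G(I+\theta'G)^{-1}\preceq G$.

Since $\theta'\|G'\|\le2/3$, Gaussian concentration shows that $\sqrt{\theta'}F$ exceeds its mean by $t$ with probability at most $\exp(-3t^2/4)$. As $50/81<3/4$, the last expectation is at most $C\exp(CE'F^2)$. From $(|u|-t_0/10)_+^2\le100u^4/t_0^2$ we get
$$E'F^2\le\omega|\mathcal E|+300\,\omega\operatorname{tr}G/t_0^2 .$$
Finally, $\log\det(I+\theta'G)\ge\theta'\log\det(I+G)$ by concavity. ∎

### 7.2 Proofs of Results

**Proof of Lemma 1.** (i) The infimum defining $D_\nu(R)$ is attained, because a minimizing sequence of joint laws is tight and both the distortion and the information are lower semicontinuous. Replacing a minimizer $\zeta$ by $E(e\mid\zeta)$ increases neither quantity. So we may assume $E(e\mid\zeta)=\zeta$, and then $E\zeta^2=r_\nu(R)^2$. Put $\xi=e-\zeta$ and $\lambda=r_\nu(R)^2/R$.

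Let $f=f(\xi)\ge0$ be bounded with $Ef=1$. For small $u>0$, let $U$ be binary with $P(U=1\mid e,\zeta)=uf$. Then
$$I(e;\zeta,U)\le R+I(U;e,\zeta)=R+uE(f\log f)+O(u^2),$$
$$E\{E(e\mid\zeta,U)^2\}=r_\nu(R)^2+E\{E(\xi\mid\zeta,U)^2\}\ge r_\nu(R)^2+u(E\xi f)^2 .$$
The left side of the second line is at most $r_\nu(I(e;\zeta,U))^2$. Also $r_\nu(R+t)^2\le r_\nu(R)^2+\lambda t$ for $t\ge0$. Letting $u\to0$ gives $(E\xi f)^2\le\lambda E(f\log f)$.

Now take $f$ proportional to $\exp(t\xi)\mathbf 1\{|\xi|\le\tau\}$. Then
$$\log E[\exp(t\xi)\mathbf 1\{|\xi|\le\tau\}]=tE\xi f-E(f\log f)\le\lambda t^2/4 .$$
Letting $\tau\to\infty$ proves (i).

(ii) If a function $\xi$ of $e$ is $\sigma^2$-sub-Gaussian, the variational formula for relative entropy gives $E\{E(\xi\mid U)^2\}\le2\sigma^2I(e;U)$ for any $U$. Hence
$$r_\nu(R)\le\|e-\xi\|_2+\sigma\sqrt{2R}. \tag{6}$$
Let $\xi_\tau$ be the centered version of $e\mathbf 1\{|e|\le\tau\}$. Taking $\xi=\xi_\tau$ with $\tau$ large shows that $r_\nu(R)\to0$. Taking $\xi=e$ gives $r_\nu(R)^2/R\le2\sigma_\nu^2$. The argument in (i), with $\zeta=0$ and $\lambda=\sup_Rr_\nu(R)^2/R$, gives $2\sigma_\nu^2\le\lambda$.

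For the lower bounds in (iii) and (iv), let $u\{1+\log(1/u)\}=R$, so that $u\sim R/\log(1/R)$. If $P(|e|>\tau)\ge2u$, there is a possibly randomized event of probability $u$ on which $|e|>\tau$ and $e$ has constant sign. Its indicator has entropy at most $R$, and its squared correlation with $e$ is at least $u\tau^2$. We can take $\tau\sim b_0\{\log(1/R)\}^{1/\chi}$ in (iii), and $\tau\asymp u^{-1/q}$ in (iv).

For the upper bound in (iii), fix $\delta\in(0,1)$ and let $(\tau/b_0)^\chi=(1+\delta)\log(1/R)$. Then $\|e-\xi_\tau\|_2^2=o(R)$. Put $b=(1-\delta)(\tau/b_0)^\chi/\tau^2$ and $U=\sqrt b\,\xi_\tau$. We have $b\to0$, and $be^2\le(1-\delta)(|e|/b_0)^\chi$ when $|e|\le\tau$. Dominated convergence gives $E\exp(U^2)\to1$.

It follows that $E\exp(tU)\le\exp\{(1+\delta)t^2/4\}$ for all $t$, once $R$ is small. For $|t|\ge1$ use $tU\le U^2+t^2/4$. For $|t|<1$ use $E\exp(tU)\le1+Ct^2E\{\exp(U^2)-1\}$. Now apply (6) with $2\sigma^2=(1+\delta)/b$, and let $\delta\to0$.

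For the upper bound in (iv), note that
$$\log E\exp(t\xi_\tau)\le\min\{\tfrac12t^2\exp(2|t|\tau),\ 2|t|\tau\}.$$
Splitting at $|t|=\log\tau/(2\tau)$ shows that $\xi_\tau$ is $(8\tau^2/\log\tau)$-sub-Gaussian for $\tau\ge2$. Apply (6) with $\tau=\{\log(1/R)/R\}^{1/q}$ and $\|e-\xi_\tau\|_2^2\le C\tau^{2-q}$. ∎

**Proof of Theorem 1.** Let $V=\sum_hw_hZ_h^2=\langle e,Me\rangle$, and let $\Lambda>0$ be chosen below. Replacing $a$ by $\sqrt\lambda\,a$ does not change $T(Z)$. As $\lambda$ grows, $\operatorname{tr}H(\lambda M)$ increases continuously from zero to $\operatorname{rank}M$.

Suppose first that $\operatorname{rank}M\le\Lambda$. The array $a$ lies in the range of $M$, and letting $\lambda\to\infty$ in Lemma 2(i) gives $\langle a,M^+a\rangle\le\Lambda$, where $M^+$ is the pseudoinverse. Then $T(Z)^2\le\Lambda$ by the Cauchy–Schwarz inequality. For our choices of $\Lambda$, both claims follow at once.

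Otherwise, scale $a$ so that $\operatorname{tr}H=\Lambda$, and put $b=(I+M)^{-1}a$. Lemma 2 gives
$$a=b+Mb,\qquad\|b\|^2+\langle b,Mb\rangle\le\Lambda,\qquad H_{\alpha\alpha}\le2\Lambda/N. \tag{7}$$

(i) Choose $\theta\in(0,1/2)$ with $(1+\theta)/(1-2\theta)\le1+\delta$, and let $\Lambda=2x/(1-2\theta)$. For real $u$, completing the square gives
$$uZ_0-\tfrac12V=u\langle b,e\rangle+\tfrac12u^2\langle b,Mb\rangle-\tfrac12\langle e-ub,M(e-ub)\rangle. \tag{8}$$
Let $G$ be obtained from $M$ by capping its eigenvalues at 2. Comparing eigenvalues shows that $G\preceq M$, $G\preceq3H$ and $\log\det(I+G)\ge\Lambda$.

Let $\tilde P$ have density proportional to $\exp(u\langle b,e\rangle)$. The normalizing constant is at most $\exp(\sigma^2u^2\|b\|^2/2)$. Under $\tilde P$ the $e_\alpha$ are independent, and $e_\alpha$ is exponentially tilted by $ub_\alpha$.

Each law in $\mathcal V$ has a cumulant generating function which is analytic near zero, with second derivative one at zero. A Taylor expansion in the imaginary direction gives $t_0=t_0(\theta,\mathcal V)$ such that (5) holds whenever $|ub_\alpha|\le t_0$. By (7), at most $u^2\Lambda/t_0^2$ indices violate this restriction.

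We now take expectations in (8) and apply Lemma 3 with $\omega=6\Lambda/N$. Using (7) and $\sigma^2\ge1$, we obtain for all real $u$
$$E\exp(uZ_0-V/2)\le C\exp\Big\{\frac{\sigma^2u^2\Lambda}2-\frac{(1-\theta)\Lambda}2+\frac{C(u^2+1)\Lambda^2}{Nt_0^2}\Big\}\le C\exp\Big\{\frac{(1+\theta)\sigma^2u^2\Lambda}2-x\Big\}.$$
The last step holds because $x\le cN$ with $c$ small.

Let $z=(1+\delta)\sigma\sqrt{2x}$, so that $(1+\theta)\sigma^2\Lambda\le z^2/(1+\delta)$. As in the method of mixtures [6], integrate over $u\sim N(0,z^{-2})$. This gives
$$P(T(Z)>z)\le E\exp\Big(\frac{Z_0^2}{2z^2}-\frac V2\Big)\le C\Big(1-\frac1{1+\delta}\Big)^{-1/2}\exp(-x).$$

(ii) Choose $\theta\in(0,1/4)$ with $(1-4\theta)^{-1/2}\le1+\delta$, and let $\Lambda=x/\theta^2$. The array $b$ lies in the range of $M$, and hence in the range of $\Pi$. By (7) and the Cauchy–Schwarz inequality,
$$|Z_0|\le|\langle Mb,e\rangle|+|\langle b,\xi\rangle|+|\langle b,\zeta\rangle|\le\sqrt{\Lambda V}+|\langle b,\xi\rangle|+\sqrt\Lambda\,\|\Pi\zeta\|. \tag{9}$$
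With probability at least $1-2\exp(-x)$, we have $|\langle b,\xi\rangle|\le\sigma\sqrt{2x\Lambda}$.

The innovations have variance one, so (5) holds under $P$ for all $\alpha$ and some $t_0(\theta,\mathcal V)$. Apply Lemma 3 with $G=\theta H$, for which $(1-\theta)\log\det(I+G)\ge\theta(1-3\theta/2)\Lambda$. Since $V\ge\langle e,He\rangle$, Markov's inequality gives
$$P\big(V\le(1-4\theta)\Lambda\big)\le C\exp\Big\{-\frac54\theta^2\Lambda+\frac{C\Lambda^2}{Nt_0^2}\Big\}\le C\exp(-x).$$
Dividing (9) by $\sqrt V$ completes the proof. ∎

**Proof of Theorem 2(i).** We have $r(\ell_n/n)\le\rho_n\to0$. By Lemma 1(ii), it follows that $\ell_n/n\to0$ and $\ell_n=O(n\rho_n^2)=o(N)$. Choose $\delta\in(0,1/2)$ with
$$(1+\delta)^{3/2}(C_*+\delta)\le(1-2\delta)(C_*+\varepsilon),$$
and put $x=(1+\delta)\ell_n$.

*Step 1: a common threshold.* We construct a threshold $z_n$ of the form in Theorem 1 such that
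$$z_n\le(1+\delta)^{3/2}(C_*+\delta)\sqrt n\,r(\ell_n/n)+o_P(\sqrt n\rho_n). \tag{10}$$
If all laws in $\mathcal V$ are sub-Gaussian, take the threshold of Theorem 1(i) with $\sigma=\max_\nu\sigma_\nu$. Then (10) follows from Lemma 1(ii).

Otherwise $r(R)^2/R\to\infty$, so $\sqrt x=o(\sqrt n\rho_n)$. Let $\vartheta=1$ if $C_*=2$, and $\vartheta=\delta^2$ if $C_*=1$. Decompose the innovations independently by Lemma 1(i), at rate $R_n=\vartheta\ell_n/n$. Let $\Pi$ be the projection onto the span of the coefficient arrays of $Y_1,\dots,Y_n$, which has rank at most $n$. Take the threshold of Theorem 1(ii) with $2\sigma^2=r(R_n)^2/R_n$.

By (4) there is $\tau_n=o(\sqrt n\rho_n)$ with $Ee^2\mathbf 1\{|e|>\tau_n\}=o(\rho_n^2)$ for every law in $\mathcal V$. Since $\zeta=E(e\mid\zeta)$, Jensen's inequality gives
$$E\zeta^2\mathbf 1\{|\zeta|>2\tau_n\}\le4E(|\zeta|-\tau_n)_+^2\le4E(|e|-\tau_n)_+^2=o(\rho_n^2). \tag{11}$$
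Let $\bar\zeta_\alpha$ be the centered version of $\zeta_\alpha\mathbf 1\{|\zeta_\alpha|\le2\tau_n\}$. Then $E\|\Pi(\zeta-\bar\zeta)\|^2=o(n\rho_n^2)$ and $E\|\Pi\bar\zeta\|^2\le nr(R_n)^2$. Moreover,
$$\operatorname{Var}\|\Pi\bar\zeta\|^2\le16n\tau_n^2\rho_n^2+2n\rho_n^4=o(n^2\rho_n^4).$$
Hence $\|\Pi\zeta\|\le\sqrt n\,r(R_n)+o_P(\sqrt n\rho_n)$, and
$$z_n\le(1+\delta)^{3/2}(1+\vartheta^{-1/2})\sqrt n\,r(\vartheta\ell_n/n)+o_P(\sqrt n\rho_n).$$
This gives (10) when $C_*=2$. When $C_*=1$, slow variation gives $r(\delta^2R)\sim\delta r(R)$, and (10) follows again.

*Step 2: counting exceedances.* The count in the theorem depends only on the data. We may therefore redraw $(e,\zeta)$ from its conditional law given $(Y_t)_{t=1}^n$, conditionally independently of the covariates. The mutual information between $(X_{tj})_{t=1}^n$ and $(e,\zeta)$ is then $I_j$.

Let $Q_j$ be the product of the laws of these two objects, and let $A_j=\{\hat T_j>z_n\}$. Under $Q_j$, condition on the covariate. For each filter pair we have $\hat\gamma_h=\langle S^ha,e\rangle$ for some $a$, and $S^ha$ lies in the span of the coefficient arrays of $Y_1,\dots,Y_n$ for $|h|<N$. Theorem 1 gives $Q_j(A_j)\le C|\Phi|^2\exp(-x)$.

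We change measure using mutual information, as in [17]. For $u=\delta\ell_n/2$, the variational formula gives $uP(A_j)\le I_j+\exp(u)Q_j(A_j)$. Since $\log|\Phi|=o(\ell_n)$ and $p_n=d_n\exp(\ell_n)$, for large $n$
$$\sum_jP(A_j)\le\frac2\delta\sum_j\min(1,I_j/\ell_n)+Cd_n|\Phi|^2\exp(-\delta\ell_n/2)=o(d_n).$$
By (10), $z_n<(1-\delta)\sqrt n\rho_n$ with probability tending to one. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2(ii) and (iii).** Fix $j\in\mathcal M_*$ and $\delta\in(0,1)$. Since $T$ is scale invariant, we may compute $\hat\gamma_h$ from the series $\tilde X,\tilde Y$ of Condition C. Let $f_t$ and $c_t$ be their coefficient arrays, and put
$$A^h=m^{-1/2}\sum_{t\in W}f_t\otimes c_{t+h},\qquad\text{so that}\qquad\sqrt m\,\hat\gamma_h=\sum_{\alpha,\alpha'}A^h_{\alpha\alpha'}\eta_\alpha e_{\alpha'} .$$
The spectral bounds say that $\|\sum_tu_tf_t\|^2$ and $\|\sum_tu_tc_t\|^2$ are at most $K\|u\|^2$. With $\|\cdot\|_F$ the Frobenius norm, we get
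$$\|A^h\|\le K/\sqrt m,\qquad\|A^h\|_F^2=v\le1,\qquad\Big\|\sum_hu_hA^h\Big\|_F\le K\|u\|. \tag{12}$$
The entries $A^h_{\alpha\alpha}$, over all $h$ and $\alpha$, are distinct entries of $A^0$. So $\sum_{h,\alpha}(A^h_{\alpha\alpha})^2\le1$.

Put $\mu=2+\sup E\eta_\alpha^2e_\alpha^2$, $\mu_4=3+\sup E\eta_\alpha^4$ and $\Gamma^2=\sum_h\gamma_h^2$. Define
$$U_h=\sqrt m(\hat\gamma_h-\gamma_h),\qquad\mathbf U=(\sqrt{w_h}\,U_h)_h,\qquad\mathbf A_{\alpha\alpha'}=(\sqrt{w_h}\,A^h_{\alpha\alpha'})_h .$$
Write $\mathbf U=\mathbf O+\mathbf D$, where $\mathbf O=\sum_{\alpha\ne\alpha'}\mathbf A_{\alpha\alpha'}\eta_\alpha e_{\alpha'}$. Since $w_h\le1/N$,
$$EU_0^2\le\mu,\qquad E\|\mathbf D\|^2\le\mu/N. \tag{13}$$

*Step 1: Gaussian pairs.* Suppose the pairs $(e_\alpha,\eta_\alpha)$ are Gaussian with the given covariances; (13) still holds. Isserlis' formula gives $EU_h^2\le v+\Gamma^2$. Each $U_h$ is a centered Gaussian quadratic form. By (12), their joint fourth cumulants are at most $48K^2/m$ in absolute value, and their covariance matrix has norm at most $2K^2$. Using
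$$\operatorname{cov}(U_h^2,U_l^2)=2\operatorname{cov}(U_h,U_l)^2+\operatorname{cum}(U_h,U_h,U_l,U_l),$$
we get $\operatorname{Var}\|\mathbf U\|^2\le8K^4/N+48K^2/m$. Together with (13), this gives $P(\|\mathbf O\|>1+\Gamma+2\delta)\le C\mu/N$.

*Step 2: general pairs.* We use Lindeberg's replacement method, as in [16]. Take a smooth function of $\|\mathbf O\|$ with values in $[0,1]$, equal to zero below $1+\Gamma+2\delta$ and to one above $1+\Gamma+3\delta$. Its second and third derivatives in $\mathbf O$ are bounded in terms of $\delta$ alone.

Replace the pairs by Gaussian pairs one at a time. The part of $\mathbf O$ which involves the pair $\alpha$ is
$$\Delta_\alpha=\eta_\alpha\sum_{\alpha'\ne\alpha}\mathbf A_{\alpha\alpha'}e_{\alpha'}+e_\alpha\sum_{\alpha'\ne\alpha}\mathbf A_{\alpha'\alpha}\eta_{\alpha'} .$$
It is linear in that pair, so the Taylor terms of order at most two agree in expectation. The error at this step is at most $CE\min(\|\Delta_\alpha\|^2,\|\Delta_\alpha\|^3)$, summed over the two versions of the pair.

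Let $\iota_\alpha=\sum_{\alpha'}(\|\mathbf A_{\alpha\alpha'}\|^2+\|\mathbf A_{\alpha'\alpha}\|^2)$. By (12), $\iota_\alpha\le2K^2/m$ and $\sum_\alpha\iota_\alpha\le2$. Given $t>0$, truncation splits every $e_\alpha$, original or Gaussian, into two centered parts. The first has variance at most one and fourth moment at most a constant $C_t$. The second has variance at most $t$. Split $\Delta_\alpha=\Delta_\alpha'+\Delta_\alpha''$ accordingly. By independence,
$$E\|\Delta_\alpha''\|^2\le2t\iota_\alpha,\qquad E\|\Delta_\alpha'\|^2\le2\iota_\alpha,\qquad E\|\Delta_\alpha'\|^4\le CC_t\mu_4\iota_\alpha^2 .$$
We have $\min(\|\Delta_\alpha\|^2,\|\Delta_\alpha\|^3)\le8(\|\Delta'_\alpha\|^3+\|\Delta''_\alpha\|^2)$. By the Cauchy–Schwarz inequality, the total replacement error is at most $C\{t+(C_t\mu_4/m)^{1/2}\}$. With Step 1 and (13), this gives
$$P(\|\mathbf U\|>1+\Gamma+4\delta)\le C\{\mu/N+t+(C_t\mu_4/m)^{1/2}\}. \tag{14}$$
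The right side vanishes on letting $n\to\infty$ and then $t\to0$. With bounded fourth moments we may take $t=0$.

*Step 3: conclusion.* By (13), $|\hat\gamma_0|\ge(1-\delta)|\gamma_0|$ except with probability $\mu/(\delta^2m\rho_n^2)$. The triangle inequality gives $(m\sum_hw_h\hat\gamma_h^2)^{1/2}\le\|\mathbf U\|+\Gamma\sqrt{m/N}$. Also $\Gamma\le K|\gamma_0|$, and $N\le m$ for large $n$. Outside the two exceptional events,
$$\hat T_j\ge\frac{(1-\delta)\sqrt m\,|\gamma_0|}{1+4\delta+2K|\gamma_0|\sqrt{m/N}}\ge\frac{(1-\delta)\sqrt m\,\rho_n}{1+4\delta+2K\rho_n\sqrt{m/N}} .$$
Since $m\sim n$, $n\rho_n^2=o(N)$ and $\delta$ is arbitrary, part (ii) follows.

By part (i), with probability tending to one fewer than $d_n$ statistics reach $(1-\delta)\sqrt n\rho_n$, so all which do are selected. Part (ii) and a union bound over $\mathcal M_*$ give (iii). ∎

**Proof of Corollary 1.** Condition A holds with one index $k$ for the errors and one for each active covariate. For Condition C(a), take $\eta_{ik}=e_{ik}$ for the index $k$ belonging to covariate $j$, and independent standard normal variables otherwise.

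For C(b), let $\tilde f=|P_0|^2f_j$ and $\tilde g=|P_0|^2g$. The even nonnegative function $1/\tilde g$ has squared norm $J_j$ in $L^2(\tilde f\tilde g)$. By the Weierstrass and Fejér–Riesz theorems, it is a limit in this space of functions $|P|^2$, where $P$ is a polynomial with rational coefficients. Along such a sequence,
$$\frac{(\int|P|^2\tilde f)^2}{\int|P|^4\tilde f\tilde g}\to J_j .$$
Fix $P$ for which this ratio exceeds $(1-\delta)J_j$. Let $\phi=\psi$ be a multiple of $PP_0$ with integer coefficients, which belongs to $\Phi$ for large $n$.

The filtered series have bounded spectral densities and cross spectral density $\beta_j|\phi|^2f_j$. Hence $\gamma_0=\beta_j\int|\phi|^2f_j$, and $\sum_h\gamma_h^2/\gamma_0^2$ is a finite constant. Since $\max_j|\beta_j|\to0$, Parseval's identity gives $v\to\int|\phi|^4f_jg$. Rescaling so that $v=1$ gives $|\gamma_0|\ge\rho_n$ for large $n$. ∎

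**Proof of Theorem 3.** Choose $\nu\in\mathcal V$ with $r_\nu(\ell_n/n)=r(\ell_n/n)$, and let $\rho_n'=\rho_n/\sqrt{1-\varepsilon}$. Concavity of $r_\nu^2$ gives $r_\nu((1-\varepsilon)\ell_n/n)\ge\rho_n'$. By continuity, there is $R\le(1-\varepsilon)\ell_n/n$ with $r_\nu(R)=\rho_n'$.

Take $\zeta$ from Lemma 1(i) at this rate, and $\tau_n$ as in (11). Let $\eta$ be $\zeta\mathbf 1\{|\zeta|\le2\tau_n\}$, standardized to mean zero and variance one. Then $I(e;\eta)\le R$. By (11) and $E(e\mid\zeta)=\zeta$, we have $\beta:=E(e\eta)\sim\rho_n'$, so $\beta\ge\rho_n$ for large $n$. Also $\|\eta\|_\infty=O(\tau_n/\rho_n)=o(\sqrt n)$. Hence $E\eta^4=o(n)$, and
$$E\eta^2e^2\le\tau_n^2+\|\eta\|_\infty^2\,Ee^2\mathbf 1\{|e|>\tau_n\}=o(n\rho_n^2).$$

Under $P_j$, let the pairs $(Y_t,X_{tj})$ be iid copies of $(e,\eta)$. Let all other covariate values be independent copies of $\eta$, independent of these pairs. Then (1) holds with $\beta_j=\beta$ and all other coefficients zero. Conditions A and B hold, and Condition C holds with $\phi=\psi=1$ and $K=1$.

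We finish with Fano's argument. Draw $J$ uniformly from $\{1,\dots,p_n\}$ and the data from $P_J$, and call the joint law $P$. Let $Q$ be the law under which $J$, the response and all covariates are independent, with the same marginals. The relative entropy of $P$ with respect to $Q$ is $nI(e;\eta)\le(1-\varepsilon)\ell_n$, while $Q(J\in\tilde{\mathcal M})\le d_n/p_n=\exp(-\ell_n)$. Data processing gives
$$\ell_n\,P(J\in\tilde{\mathcal M})\le(1-\varepsilon)\ell_n+\log2 .$$
The minimum over $j$ is at most the average, and $\ell_n\to\infty$. ∎

**Proof of Corollary 2.** Fix $u>0$. In the first two rows, Lemma 1 gives $r(u\ell_n^*/n)^2\sim un^{-2\kappa}$ and $C_*=1$. In the last row it gives $r(u\ell_n^*/n)^2\asymp u^{1-2/q}n^{-2\kappa}$ for large $n$, with constants not depending on $u$. Since $r$ is nondecreasing, the claims follow from Theorems 2 and 3. ∎
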